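# On Approximating Symmetric Partitions for Sparse Matrices in Variable Block Row Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Block Row (VBR) format cuts the rows and columns of a sparse matrix into intervals and stores each nonzero block densely. Some block factorizations need the two partitions to be equal. Ahrens and Boman showed that minimizing memory is NP-hard with or without this requirement. We ask whether the requirement changes how well the optimum can be approximated. Let a block index cost as much as $s$ stored values, and let block sizes be unrestricted. For equal partitions, we give a randomized polynomial-time algorithm with expected approximation ratio $O(s^{1/4}\sqrt{\log s})$. Assuming the Unique Games Conjecture, we prove NP-hardness of approximation within $\Omega((s\log s/\log\log s)^{1/4})$ for every sufficiently large fixed $s$. In contrast, when the partitions may differ, one minimum cut achieves ratio $O(\log^2 s)$.

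## 1 Introduction

A blocked sparse format pays for one index per block, and also for any zeros that its blocks cover. In the **VBR** format, the blocks come from a partition of the rows and a partition of the columns into intervals. Factorizations that invert diagonal blocks use one partition for both. We call this the **symmetric** problem.

Ahrens and Boman [1] gave a dynamic program that optimizes one partition when the other is fixed. They proved that optimizing both is NP-hard, and deduced the same for the symmetric problem as a corollary. Their results do not separate the two problems, and we know of no published approximation guarantee for the symmetric one.

We show that the two problems are far apart. The relevant parameter is $s$, the fixed cost of a block in units of one stored value. A block is economical when its area is near $s$, so tall row parts favor narrow column parts. If the partitions are independent, these preferences form a minimum cut problem. If the partitions are equal, the preferences can conflict around odd cycles, as in Maximum Cut.

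Fixed blocks of side $\sqrt s$ give ratio $O(\sqrt s)$, and the symmetric iteration mentioned in [1] can lose a factor $\Omega(\sqrt s)$. We reach expected ratio $O(s^{1/4}\sqrt{\log s})$ by rounding a semidefinite program. In Appendix A, we prove that under the Unique Games Conjecture this is optimal up to a factor $O((\log s\log\log s)^{1/4})$. The lower bound also shows that a logarithmic factor beyond $s^{1/4}$ is necessary. These results are asymptotic in $s$, and we claim no practical gain at the small index-to-value ratios tested in [1].

## 2 Partitioning

Let $A$ have $N\ge1$ nonzeros, with rows and columns numbered from $0$. A **partition** always divides the indices into intervals, called **parts**. A row partition $\Pi$ and a column partition $\Phi$ divide $A$ into blocks, and a block is **stored** if it contains a nonzero. Let $N_{\rm index}$ be the number of stored blocks and $N_{\rm value}$ their total area. We use the cost model of [1],
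$$f(A,\Pi,\Phi)=s\,N_{\rm index}+N_{\rm value}.$$
This cost is monotone and subadditive under unions of nonzero patterns. We write $x^+=\max(x,0)$. Implied constants are absolute unless subscripted.

In the proofs, $s=\sigma^2$ with $\sigma=2^h$, and $s$ divides the dimensions of $A$. This is harmless: rounding $s$ down to a power of $4$ changes every cost by a factor less than $4$, and padding with zeros does not change the optimum.

### 2.1 Cells

For an integer $a\in[-h,h]$, a **dyadic interval** of **level** $a$ is a set $\{ju,\dots,(j+1)u-1\}$ with $u=\sigma2^a$. A **cell** of **type** $(a,b)$ is a product of dyadic intervals of levels $a$ and $b$, so its area is $s2^{a+b}$. It is **occupied** if it contains a nonzero. Given a partition, a dyadic interval is **whole** if it lies inside one part, and **broken** otherwise.

**Lemma 2.1.** *Fix any $\Pi$ and $\Phi$. Among the occupied cells of size $u\times w$:*

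1. *at most $N_{\rm value}/(uw)$ have both sides whole;*
2. *at most $4N_{\rm index}$ have both sides broken;*
3. *at most $N_{\rm value}/u$ have a whole row side, and at most $N_{\rm value}/w$ have a whole column side.*

*Proof.* The cells are disjoint. Choose a nonzero in each, and consider its stored block. In the first case, the block covers the cell. In the second, its row part and its column part each have an endpoint in the corresponding side, so the cell contains one of its corners. In the third, it covers at least $u$, respectively $w$, entries of the cell. ∎

### 2.2 Grids

For $|a|,|b|<h$, the **grid** $G(a,b)$ is the $s\times s$ matrix whose nonzeros are the upper left entries of the cells of type $(a,b)$. Let $U_\ell$ partition $\{0,\dots,s-1\}$ into dyadic intervals of level $\ell$.

For an arbitrary partition of this set, choose an index uniformly at random. The **sampled level** of the partition is the level of the largest whole dyadic interval containing that index.

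**Lemma 2.2.** *For all levels $\ell,\ell'$,*
$$f(G(a,b),U_\ell,U_{\ell'})/s^2=(1+2^{\ell+\ell'})\,2^{-\max(\ell,a)-\max(\ell',b)}.\tag{1}$$
*If $\ell,\ell'$ are independently sampled levels of arbitrary partitions $\Pi,\Phi$, then*
$$f(G(a,b),\Pi,\Phi)/s^2\ \ge\ \Pr[\ell\ge a,\ \ell'\ge b]+2^{-a-b-4}\Pr[\ell\le a,\ \ell'\le b].\tag{2}$$
*For a union $H$ of grids, $f(H,\Pi,\Phi)/s^2$ is at least the probability that $\ell\ge a$ and $\ell'\ge b$ for some grid $G(a,b)$ in the union.*

*Proof.* In (1), there are $s2^{-\max(\ell,a)-\max(\ell',b)}$ stored blocks, each costing $s(1+2^{\ell+\ell'})$.

If $\ell\ge a$ and $\ell'\ge b$, the sampled entry lies in a block that contains an occupied cell, so the entry is stored. This bounds $N_{\rm value}$, giving the first term of (2) and the claim about $H$. The event $\ell\le a,\ \ell'\le b$ says that the cell of type $(a+1,b+1)$ around the sampled entry has both sides broken. There are $s2^{-a-b-2}$ cells of that type, all occupied. Lemma 2.1(2) now bounds $sN_{\rm index}$ and gives the second term. ∎

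## 3 Partitioning Problem Statement

**Definition 3.1 (Symmetric Block Partitioning).** Given an $n\times n$ matrix $A$ and $s\ge2$, find a partition $\Pi$ minimizing $f(A,\Pi):=f(A,\Pi,\Pi)$. Part sizes are unrestricted, and $A$ need not be symmetric. We denote the minimum by $\mathrm{OPT}$.

**Theorem 3.2.** *A randomized polynomial-time algorithm finds a partition with expected cost $O(s^{1/4}\sqrt{\log s})\cdot\mathrm{OPT}$.*

**Theorem 3.3.** *Assume the Unique Games Conjecture. There are constants $c,s_0>0$ such that, for every fixed $s\ge s_0$, it is NP-hard to approximate $\mathrm{OPT}$ within*
$$c\left(\frac{s\log s}{\log\log s}\right)^{1/4}.$$
*This holds even when $A$ has a symmetric pattern and no zero on its diagonal.*

The conjecture is due to Khot [5]. A recent preprint [9] gives a proof of it, which would remove the hypothesis. We use the conjecture only through a theorem of Raghavendra [10].

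### 3.1 Related Problems

Rectilinear partitioning also cuts rows and columns into intervals, usually to balance load over a prescribed number of blocks. Grigni and Manne [4] proved it hard, Muthukrishnan and Suel [8] gave approximation algorithms, and Yaşar et al. [11] proved NP-hardness and gave heuristics for its symmetric version. In our problem the number of blocks is free, empty blocks cost nothing, and refining a partition can either raise or lower the cost.

## 4 Heuristics

The simplest heuristic gives every part length $\sigma$. A $u\times w$ block meets at most $(u/\sigma+2)(w/\sigma+2)$ of the resulting squares, each costing $2s$, for a total of $O(\sigma)(s+uw)$. This heuristic is therefore within $O(\sqrt s)$ of the best unconstrained pair $(\Pi,\Phi)$.

No symmetric method does better against that benchmark. For $A=G(0,0)$, the pair $(U_h,U_{-h})$ costs $2s^2/\sigma$. However, two independent samples from one partition are both nonnegative or both nonpositive with probability at least $1/2$, so (2) gives $\mathrm{OPT}\ge s^2/32$. A better ratio requires a lower bound that uses the symmetry.

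Another heuristic, mentioned without a convergence guarantee in [1], repeatedly optimizes $\Pi$ for the current $\Phi$ and then sets $\Phi=\Pi$.

**Proposition 4.1.** *Let $\sigma\ge4$, $G=G(0,0)$, and $A=\begin{bmatrix}0&G\\G&0\end{bmatrix}$. Started from singletons, this iteration never converges, and every iterate costs at least $(\sqrt s/4)\,\mathrm{OPT}$.*

*Proof.* Call the multiples of $\sigma$ marks. In the two situations below, it strictly pays to split a row part containing marks from both halves of $A$. It also pays to trim unmarked rows from the ends of a part containing a mark. The only remaining decision is whether to join consecutive marks in one half.

If the marked columns are singletons, each join changes the cost by $\sigma(\sigma-1-s)<0$. The marks of each half then form one part of length $W=s-\sigma+1$. Against that partition, each join changes the cost by $(\sigma-1)W-s>0$, so the marks become singletons again. The symmetric costs alternate between $2s(s+1)$ and $2(s+W^2)$, both at least $s^2$. Using $U_h$ on one half and $U_{-h}$ on the other costs $4s^2/\sigma$. ∎

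## 5 Approximation Algorithm

Our relaxation has a unit vector $e$ and a unit vector $y_D$ for each dyadic interval $D$. The same $y_D$ serves for rows and columns. For a cell $Q=D\times E$, put
$$P_D=\frac{1+e\cdot y_D}{2},\qquad \lambda_Q=\frac{(e+y_D)\cdot(e+y_E)}4,\qquad \mu_Q=\frac{(e-y_D)\cdot(e-y_E)}4.$$
We minimize $Z\ge N$ subject to $\lambda_Q,\mu_Q\ge0$ for every occupied cell and, for every cell size $u\times w$,
$$uw\sum\lambda_Q\le Z,\qquad s\sum\mu_Q\le4Z,\qquad u\sum P_D\le Z,\qquad w\sum P_E\le Z.\tag{3}$$
Each sum runs over the occupied cells $Q=D\times E$ of that size.

Given $\Pi$, set $y_D=e$ for whole intervals and $y_D=-e$ for broken ones. By Lemma 2.1, this is feasible with $Z=f(A,\Pi)$. The optimum of the program is thus at most $\mathrm{OPT}$.

The rounding uses a noise parameter $\tau$ and a threshold $\theta_a$ for each level:
$$\tau=\sqrt{h^3/\sigma},\qquad \psi(x)=\min(x^{3/2},x^{1/3}),\qquad \eta_r=\tau\,\psi(2^r/h),\qquad \theta_a=\operatorname{sgn}(a)\,\eta_{|a|}.$$
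Singletons give ratio $s+1$, so we may assume that $s$ is large. In particular, $\tau\le1/50$, $\eta_h\le1$, and $\exp(-1/(32\tau^2))\le1/s$.

**Algorithm 5.1 (SymmetricPartitioner).**

1. Find a feasible solution of the semidefinite program with $Z\le2\,\mathrm{OPT}$.
2. Draw a standard Gaussian vector $g$, and set $X_D=y_D\cdot(g+e/\tau)$.
3. **Accept** each singleton, and each dyadic interval $D$ whose level $a$ satisfies $X_D\ge\theta_a$.
4. Return the maximal accepted intervals.

Dyadic intervals are nested or disjoint, so the output is a partition.

Step 2 is the biased hyperplane rounding that Charikar, Makarychev, and Makarychev [2] used for nearly satisfiable 2-SAT, building on Goemans and Williamson [3]. We add thresholds that depend on length. They protect against blocks of area far from $s$, while the noise makes it unlikely that an undecided interval stops at an intermediate length.

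### 5.1 Analysis

**Lemma 5.2.** *Let $y,y'$ be unit vectors for which $\lambda=(e+y)\cdot(e+y')/4$ and $\mu=(e-y)\cdot(e-y')/4$ are nonnegative. Put $X=y\cdot(g+e/\tau)$ and $X'=y'\cdot(g+e/\tau)$. For $\theta,\theta'\in[-1,1]$ with average $\bar\theta$, and any $m\in(0,1]$,*
$$\Pr[X\ge\theta,\ X'\ge\theta']\le2(m-\bar\theta)^++\frac{2\lambda}{\tau}+\frac{4\lambda}{m}+\frac{4\mu}{m}\exp(-m/\tau).$$

*Proof.* Since $y+y'$ and $y-y'$ are orthogonal, $S=(X+X')/2$ and $R=(X-X')/2$ are independent Gaussians. The mean of $S$ is $(\lambda-\mu)/\tau$, its variance is $\lambda+\mu$, and the variance of $R$ is $1-\lambda-\mu$. The event in question is $\theta-S\le R\le S-\theta'$.

First suppose $\lambda+\mu>1/2$. If $\lambda\ge\tau$, the claimed bound exceeds $1$. Otherwise $\mu>1/4$ and $\mathbb ES\le2-1/(2\tau)$. The event requires $S\ge-1$, which has probability at most
$$\exp\!\big(-\tfrac12(1/(2\tau)-3)^2\big)\le\exp(-1/\tau).$$
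The last term of the bound covers this.

Now suppose $\lambda+\mu\le1/2$. The density of $R$ is below $1$, so the probability is at most
$$2\,\mathbb E(S-\bar\theta)^+\le2(m-\bar\theta)^++2\,\mathbb E(S-m)^+.$$
For a standard normal $\xi$ and $v,x>0$, the inequality $z^+\le(v/x)\exp(xz/v)$ gives
$$\mathbb E(\sqrt v\,\xi-x)^+\le(v/x)\exp(-x^2/(2v)).$$
Represent $S$ as $(\lambda-\mu)/\tau+\sqrt\lambda\,\xi_1+\sqrt\mu\,\xi_2$, with $\xi_1,\xi_2$ independent standard normals. Since $(m/2+\mu/\tau)^2\ge2m\mu/\tau$,
$$\begin{aligned}\mathbb E(S-m)^+&\le\frac\lambda\tau+\mathbb E\Big(\sqrt\lambda\,\xi_1-\frac m2\Big)^++\mathbb E\Big(\sqrt\mu\,\xi_2-\frac m2-\frac\mu\tau\Big)^+\\&\le\frac\lambda\tau+\frac{2\lambda}m+\frac{2\mu}m\exp(-m/\tau).\qquad∎\end{aligned}$$

*Proof of Theorem 3.2.* Every stored block of the output is an occupied cell. We bound the expected cost one type $(a,b)$ at a time, writing $r=\max(|a|,|b|)$.

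**Large blocks: $a+b\ge1$.** Neither side is a singleton, so both sides of an output block passed their threshold tests. One level equals $r$ and the other is at least $1-r$. Since $\psi(2x)\ge2^{1/3}\psi(x)$,
$$\theta_a+\theta_b\ge\eta_r-\eta_{r-1}\ge\eta_r/5.$$
Apply Lemma 5.2 with $m=\eta_r/10$, so that its first term vanishes. A block costs at most $2uw=2s2^{a+b}$. Summing with (3), this type contributes at most
$$O(Z)\left(\frac1\tau+\frac1{\eta_r}+\frac{2^{|a+b|}}{\eta_r}\exp\!\Big(-\frac{\eta_r}{10\tau}\Big)\right).\tag{4}$$

**Small blocks: levels summing to at most $-3$.** Both sides have dyadic parents, and both parents were rejected. Charge the block to the product of these parents, an occupied cell whose type $(a,b)$ has $a+b\le-1$. That cell receives at most four blocks, with total cost at most $8s$. Apply Lemma 5.2 to $-y_D,-y_E$, with thresholds $\theta_{-a},\theta_{-b}$ and $m=\eta_r/10$. The first term vanishes as before, and $\lambda_Q$ and $\mu_Q$ exchange roles. By (3), $s\sum\mu_Q\le4Z$ and $s\sum\lambda_Q\le2^{|a+b|}Z$. The charge to this parent type is again bounded by (4).

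**Middle blocks: $-2\le a+b\le0$.** Each costs at most $2s$. By the symmetry of (3), we may suppose that the longer side is $D$. Its length $u$ is at least $\sigma2^{r-2}>1$.

If $P_D<1/4$, accepting $D$ requires $y_D\cdot g\ge1/(2\tau)-1$, which has probability at most $1/s$. There are at most $N\le Z$ occupied cells of this type, so those with $P_D<1/4$ contribute at most $2Z$.

By (3), at most $4Z/u$ cells remain. Storing all of them would cost $O(\sigma2^{-r}Z)$, which is $O(Z)$ when $r=h$. When $r<h$, neither side is a singleton. Lemma 5.2 with $m=\eta_r$ then bounds the probability of outputting $Q$ by
$$O\big(\eta_r+\lambda_Q/\tau+(\lambda_Q+\mu_Q)/\eta_r\big).$$
Since $uw\ge s/4$, (3) shows that this type contributes at most (4) plus $O(\eta_r\sigma2^{-r}Z)$.

**Summation.** There are $O(h^2)$ types. For each $r$, there are $O(r+1)$ types, of which $O(1)$ are middle types, and their values of $2^{|a+b|}$ sum to $O(4^r)$. Also $\eta_r\ge\tau h^{-3/2}2^{r/3}$. Hence the first two terms of (4) total $O(h^2/\tau)Z$.

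With $x_r=2^r/h$, the remaining terms total $O(Z)$ times
$$\frac{h^2}{\tau}\sum_r\frac{x_r^2}{\psi(x_r)}\exp\!\Big(-\frac{\psi(x_r)}{10}\Big)+\frac{\tau\sigma}{h}\sum_r\frac{\psi(x_r)}{x_r}.$$
For $x_r\le1$, both summands are at most $x_r^{1/2}$. For $x_r>1$, they are $x_r^{5/3}\exp(-x_r^{1/3}/10)$ and $x_r^{-2/3}$. The $x_r$ grow geometrically, so both sums are $O(1)$. Finally,
$$h^2/\tau=\tau\sigma/h=\sqrt{h\sigma}=O(s^{1/4}\sqrt{\log s}).\qquad∎$$

### 5.2 Runtime and Extensions

If $s>n^2$, a single part is within a factor $2$ of optimal. Otherwise padding has polynomial cost, and the semidefinite program has polynomial size. Orthonormal vectors with large $Z$ are strictly feasible, so step 1 takes polynomial time. As is customary, we treat Gaussian sampling and real arithmetic in the rounding as exact.

Our output, and the cheap partitions in Appendix A, have parts of length at most $s$. Both theorems therefore survive any size limit $u_{\max}\ge s$. The full footprint formula of [1] charges $4(K+1)$ further indices for $K$ parts. If $A$ has no zero on its diagonal, then $K\le N_{\rm index}$, and both theorems hold for that formula too.

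Dropping the symmetry requirement makes the problem much easier.

**Proposition 5.3.** *If $\Pi$ and $\Phi$ may differ, one minimum cut gives an $O(\log^2s)$-approximation.*

*Proof.* Give each dyadic row interval and each dyadic column interval its own Boolean variable, fixing singletons to true. Charge an occupied cell its area if both sides are true, and $s$ if both are false. By Lemma 2.1, the whole intervals of any pair $(\Pi,\Phi)$ give total charge $O(h^2)f(A,\Pi,\Phi)$.

Conversely, partition into maximal true intervals. A stored block of area at least $s$ costs at most twice its own charge. A smaller one costs at most $2s$, and is one of four children of an occupied cell with both sides false. The cost is thus at most eight times the total charge.

After negating the column variables, every charge is incurred when one specified variable is true and another is false. Minimizing such a sum is a minimum directed cut problem. ∎

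## 6 Conclusions

Under the Unique Games Conjecture, requiring equal row and column partitions raises the approximability of VBR memory from polylogarithmic in $s$ to $s^{1/4+o(1)}$. We have not determined the exact logarithmic factor. It lies between $(\log s/\log\log s)^{1/4}$ and $(\log s)^{1/2}$, up to constants.

## References

1. Ahrens and Boman. On optimal partitioning for sparse matrices in variable block row format. arXiv:2005.12414, 2020.
2. Charikar, Makarychev, and Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Trans. Algorithms* 5(3), 2009.
3. Goemans and Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42(6), 1995.
4. Grigni and Manne. On the complexity of the generalized block distribution. *IRREGULAR*, 1996.
5. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
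6. Khot, Kindler, Mossel, and O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37(1), 2007.
7. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017.
8. Muthukrishnan and Suel. Approximation algorithms for array partitioning problems. *J. Algorithms* 54(1), 2005.
9. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
10. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
11. Yaşar, Balın, An, Sancak, and Çatalyürek. On symmetric rectilinear matrix partitioning. arXiv:2009.07735, 2020.

## Appendix A: Approximating Symmetric VBR Partitions Is Hard

We first show that a semidefinite integrality gap for a system of tiles implies hardness for matrices. We then build a system with the required gap.

### A.1 From Tiles to Matrices

Fix $s$. A **system** is a finite list of constraints, each consisting of two distinct variables $(x,y)$, a nonzero $s\times s$ pattern $B$, and a positive weight. A **labeling** assigns each variable a partition $\Pi_x$ of $\{0,\dots,s-1\}$. Its cost is the weighted sum of $f(B,\Pi_x,\Pi_y)/s^2$.

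A **vector solution** consists of a unit vector $e$ and vectors $z_{x,\Pi}$ such that:

- for each $x$, the vectors $z_{x,\Pi}$ are pairwise orthogonal and sum to $e$;
- $z_{x,\Pi}\cdot z_{y,\Phi}\ge0$ whenever $x$ and $y$ share a constraint.

These inner products give each constraint a probability distribution on label pairs. The vector cost is the weighted sum of the expected costs. This is the basic semidefinite relaxation of a constraint problem with a finite domain and bounded costs, so the following theorem applies.

**Theorem A.1 (Raghavendra [10]).** *Assume the Unique Games Conjecture. Suppose a system of total weight $1$ has a vector solution of cost at most $\alpha$, while every labeling costs at least $\alpha'$. For every $\varepsilon>0$, given a system of total weight $1$ using the same patterns, it is NP-hard to distinguish minimum cost at most $\alpha+\varepsilon$ from minimum cost at least $\alpha'-\varepsilon$.*

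The requirement $x\ne y$ is harmless. The reduction queries the long codes of independently chosen neighbors in a unique game, and duplicating its vertices makes coincidences negligible.

**Lemma A.2.** *Assume the Unique Games Conjecture. If every labeling of some system costs at least $\Gamma$ times as much as one of its vector solutions, then approximating $\mathrm{OPT}$ within $\Gamma/13$ is NP-hard, even for symmetric patterns with full diagonal.*

*Proof.* Normalize the weights and apply Theorem A.1 with small $\varepsilon$. By rounding weights and repeating constraints, we may assume that the resulting system has $m$ constraints of weight $1/m$ and at most $2m$ variables. This changes costs by at most another $\varepsilon$. Choose a sufficiently large prime $p>m$ of polynomial size.

Build $A_0$ from $s\times s$ tiles, with tile rows and tile columns both indexed by pairs $(x,\xi)$, where $\xi\in\mathbb F_p^3$. If constraint number $j$ has variables $(x,y)$ and pattern $B$, place $B$ in tile $((x,\xi),(y,\zeta))$ whenever $\xi\cdot\zeta=j$. No tile receives two patterns. All other tiles are zero.

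For $X,Y\subseteq\mathbb F_p^3$, the number of pairs in $X\times Y$ with $\xi\cdot\zeta=j$ is within $p^{9/2}$ of $|X||Y|/p$. This standard estimate follows by expanding in additive characters, since each nontrivial character $\chi$ gives a matrix $(\chi(\xi\cdot\zeta))$ of norm $p^{3/2}$.

Call a partition aligned if it cuts at all tile boundaries. Such a partition labels every pair $(x,\xi)$. Let each $x$ independently copy the label of a uniformly random $(x,\xi)$. Applying the estimate to each pair of label classes shows that the expected cost of this labeling is
$$f(A_0,\Pi)/(mp^5s^2)+O_s(p^{-1/2}).$$
Every labeling arises by giving all copies of each variable the same label. Thus the normalized aligned optimum is within $O_s(p^{-1/2})$ of the minimum cost $\kappa$ of the system.

Aligning an arbitrary partition cuts a $u\times w$ block into at most $(u/s+2)(w/s+2)$ pieces, which multiplies its cost by at most $6$.

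Finally, let $A$ be the union of the patterns $A_0$, $A_0^{\mathsf T}$, and $I$. Then
$$f(A_0,\Pi)\le f(A,\Pi)\le2f(A_0,\Pi)+f(I,\Pi),$$
and $f(I,\Pi)\le4mp^3s^2$ for aligned $\Pi$. Up to $O_s(p^{-1/2})$, the value $\mathrm{OPT}/(mp^5s^2)$ therefore lies between $\kappa/6$ and $2\kappa$. Taking $\varepsilon$ small and $p$ large proves the lemma. ∎

### A.2 Gadgets

Given a labeling, independently sample a level $\ell(x)$ for each variable as in Section 2.2. For each constraint we will specify when these levels **violate** it. In every case, Lemma 2.2 shows that its weighted cost is at least $1/16$ of its probability of violation.

A **link at $c$** on $(x,y)$ has pattern $G(c,-c)$ and weight $1$. It is violated when $c$ lies in the closed interval with endpoints $\ell(x)$ and $-\ell(y)$. By (1), its cost on uniform labels $U_{\ell(x)},U_{\ell(y)}$ is at most
$$2^{1-\mathrm{dist}},\tag{5}$$
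where dist is the distance from $c$ to that interval.

To **forbid** level $c$ for $x$, we put a link at $c$ on $(x,\bar x)$, where $\bar x$ is a new variable. This is violated whenever $\ell(x)=c$.

Our vector solution gives nonzero vectors only to uniform labels, which we identify with their levels. The variable $\bar x$ uses for level $-\ell$ the vector that $x$ uses for level $\ell$. Forbidding $c$ thus has vector cost at most $\mathbb E\,2^{1-|\ell(x)-c|}$.

The exponent $1/4$ comes from the odd cycle gap for Maximum Cut, whose hardness counterpart is in [6]. An odd cycle of $L$ links at $0$ always has a violation, but its usual planar vector solution costs $O(L/\sigma+1/L)$. To gain the logarithmic factor, we join two odd cycles by a ladder of intermediate levels. Forcing a label to climb such a ladder is similar in spirit to the gaps for length-bounded cuts in [7].

Let $h$ be large, and let $t$ be the largest integer with $100\,t4^t\le h$. Put
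$$q=4^t=\Theta(h/\log h),\qquad d=8t,\qquad c_j=4dj,\qquad M=q^2,\qquad J=\{-q,\dots,q-1\}.$$
Then $c_q\le h/3$. Let $L$ be an odd integer within $1$ of $\sigma^{1/2}q^{-3/4}$.

**The odd cycles.** Take variables $x_0,\dots,x_{L-1}$, with $x_L=x_0$, and forbid every level in $[-t,t]$ for each. On $(x_i,x_{i+1})$ place:

- for even $i$, the pattern $G(t,t)$ with weight $1$, violated if both levels are at least $t$;
- for odd $i$, the pattern $G(-t,-t)$ with weight $1/q$, violated if both levels are at most $-t$.

Build a second cycle on $x'_0,\dots,x'_{L-1}$ in the same way, exchanging even and odd.

**The ladder.** Take variables $v_0,\dots,v_{2M+1}$, with $v_{2M+2}=v_0$, and write $k_i=(-1)^i\ell(v_i)$.

- **(i)** On $(v_0,v_1)$ place the single pattern $H=\bigcup_{j\in J}G(c_j,-c_j)$, with weight $1$. It is violated if $k_0\ge c_j\ge k_1$ for some $j\in J$.
- **(ii)** For each $j\in J$, forbid $k_1\in[c_j,c_j+2d]$ and $k_0\in[c_j+2d,c_{j+1}]$.
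- **(iii)** For each $j\in J$ and $1\le i\le2M+1$, put a link at $(-1)^i(c_j+2d)$ on $(v_i,v_{i+1})$. It is violated if $c_j+2d$ lies weakly between $k_i$ and $k_{i+1}$.
- **(iv)** Put a link at $c_{-q}$ on $(v_0,x_0)$ and a link at $c_q$ on $(v_0,x'_0)$.

**Lemma A.3.** *Every labeling of this system costs at least $1/16$.*

*Proof.* It suffices to show that every assignment of levels violates a constraint. Suppose one does not.

If $\ell(x_0)>t$, the levels around the first cycle alternate between greater than $t$ and less than $-t$. This is impossible because $L$ is odd. Hence $\ell(x_0)<-t$, and similarly $\ell(x'_0)>t$. By (iv), $c_{-q}<k_0<c_q$.

Choose $j\in J$ with $c_j\le k_0<c_{j+1}$. Then (i) gives $k_1>c_j$, and (ii) gives $k_1>c_j+2d$. By (iii), this last inequality passes around the ladder to $k_0$. Now (ii) gives $k_0>c_{j+1}$, a contradiction. ∎

### A.3 The Vector Solution

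**Lemma A.4.** *The system has a vector solution of cost $O(\sigma^{-1/2}q^{-1/4})$.*

*Proof.* Set
$$\omega=1-\cos(\pi/L),\qquad\delta=(1-7/L^2)\,\omega,\qquad\beta=L\delta/2.$$
Then $\delta=O(L^{-2})$ and $\beta\le\pi^2/(4L)$, so $\beta^2\le7/L^2$.

**Ladder vectors.** Write $e=e_++e_-+e_0$, with orthogonal summands of squared lengths $(1-\beta)/2$, $(1-\beta)/2$, and $\beta$. Each $v_i$ uses $e_\pm$ for $k_i=\pm h$. Its other labels are **rungs** indexed by $j\in J$. Rung $j$ means $k_0=c_j+5d$ for $v_0$, and $k_i=c_j+3d$ for $1\le i\le2M+1$.

A **frame** is a family $(F_j)_{j\in J}$, orthogonal to $e_+,e_-,e_0$, with
$$F_j\cdot F_{j'}=\beta\left(\frac{\mathbf 1[j=j']}{2q}-\frac1{(2q)^2}\right).$$
It is a regular simplex centered at the origin. A variable with frame $F$ uses $e_0/(2q)+F_j$ for rung $j$. These vectors are orthogonal and sum to $e_0$.

Take frames $F,F'$ in orthogonal subspaces, and let $F^-_j=F_{j-1}$, with indices cyclic in $J$. Put $\phi=\pi/(2M)$. Give $v_0$ the frame $F$, and for $0\le i\le M$ assign
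$$v_{1+i}:\ \cos(i\phi)F^-+\sin(i\phi)F',\qquad v_{1+M+i}:\ \cos(i\phi)F'+\sin(i\phi)F.$$

On every ladder edge, either both signed levels equal the same extreme $\pm h$, or both labels are rungs. The latter has probability $\beta$. The rungs are paired as follows.

- On $(v_0,v_1)$, rung $j$ is paired with rung $j+1$, cyclically.
- On $(v_{2M+1},v_0)$, equal rungs are paired.
- On every other edge, rungs $j,j'$ occur with probability
$$\beta\left(\frac{\mathbf 1[j=j']\cos\phi}{2q}+\frac{1-\cos\phi}{(2q)^2}\right)\ge0.$$
Unequal rungs thus have total probability $O(\beta/M^2)$.

**Cycle vectors.** The unit vector $w_0=2e_--e$ satisfies $w_0\cdot e=-\beta$. Write it as $-\beta e+\sqrt{1-\beta^2}\,\nu$, and let $\nu'$ be a new unit vector orthogonal to all previous vectors. For $0\le i\le L$, define
$$\beta_i=-\beta+i\delta,\qquad\gamma_i=\sqrt{1-\beta_i^2},\qquad w_i=\beta_ie+\gamma_i\Big(\nu\cos\frac{\pi i}L+\nu'\sin\frac{\pi i}L\Big).$$
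The variable $x_i$ uses $(e\pm(-1)^iw_i)/2$ for level $\pm h$. This is consistent with $x_L=x_0$, because $w_L=-w_0$ and $L$ is odd.

For the second cycle, start from $2e_+-e$ and negate all levels. Thus $x_0$ uses $e_-$ for level $h$, and $x'_0$ uses $e_+$ for level $-h$. The inner products in (iv) are nonnegative, and in those distributions
$$\ell(x_0)=h\iff k_0=-h,\qquad\ell(x'_0)=-h\iff k_0=h.$$

**Cycle cost.** On the edge $(x_i,x_{i+1})$, put
$$\Delta=1-w_i\cdot w_{i+1}=\tfrac12\delta^2+\tfrac12(\gamma_i-\gamma_{i+1})^2+\gamma_i\gamma_{i+1}\omega.$$
Since $\sqrt{1-\beta^2}\le\gamma_i,\gamma_{i+1}\le1$, we have $\delta\le\Delta\le\delta+O(L^{-4})$. The inner products and (1) give the following table. In particular, all four inner products are nonnegative.

| Pair of levels | Probability | Weighted cost at most |
|---|---|---|
| equal, violating | $(\Delta-\delta)/4=O(L^{-4})$ | $2$ |
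| equal, not violating | $(\Delta+\delta)/4=O(L^{-2})$ | $2/q$ |
| opposite (two cases) | $(2-\Delta\pm(\beta_i+\beta_{i+1}))/4$ | $2/\sigma$ |

The forbidden levels cost $O(2^t/\sigma)=O(\sqrt q/\sigma)$ per variable, by a geometric sum. The second cycle has the same bounds. Together they cost
$$O\!\left(\frac1{L^3}+\frac1{qL}+\frac{L\sqrt q}{\sigma}\right).\tag{6}$$

**Ladder cost.** The cost of $H$ is at most the sum of the costs of its grids. Counting these as links, (i)–(iv) contain $O(q^3)$ links, all at levels of absolute value at most $h/3$. By (5), each costs at most $2\sigma^{-2/3}$ on extreme labels. On rungs, the distance in (5) is at least $d$, so each costs at most $2^{1-d}=2/q^4$, with two exceptions.

First, unequal rungs can occur in (iii). There are $O(qM)$ such links, each costing at most $2$, so this adds $O(qM\cdot\beta/M^2)=O(\beta/q)$.

Second, $v_0$ takes rung $q-1$ with probability $\beta/(2q)$. The distance bound then fails only for $H$ and for the link on $(v_0,x'_0)$. The link costs at most $2$. For $H$, the two levels are $c_q+d$ and $c_q-3d$, both positive. The tile therefore has at most $s$ blocks, and $H$ as a whole also costs at most $2$. This adds $O(\beta/q)$.

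The ladder thus costs $O(q^3\sigma^{-2/3}+\beta/q)$. Adding (6), and using $\beta=O(1/L)$, $L=\Theta(\sigma^{1/2}q^{-3/4})$, and $q\le h$, gives $O(\sigma^{-1/2}q^{-1/4})$. ∎

*Proof of Theorem 3.3.* Lemmas A.3 and A.4 give a system with gap
$$\Gamma=\Omega(\sigma^{1/2}q^{1/4})=\Omega\big((s\log s/\log\log s)^{1/4}\big).$$
Lemma A.2 proves the theorem for every large power of $4$. Rounding $s$ down to such a power loses only a constant factor. ∎
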